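\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\dd}{\mathrm d}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ol}{\overline}
\newcommand{\Ma}{\mathcal M_\alpha}
\newcommand{\proofstep}[1]{\par\medskip\noindent\textbf{#1}\quad}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of uniform-in-time propagation of chaos for\\ Second-Order Consensus-Based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

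\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Ha, Hoffmann and Kim that second-order Consensus-Based Optimization (CBO) with $J$ particles stays within mean-square error $O(J^{-1})$ of its mean-field limit at all times. We give a short, self-contained proof that takes place entirely in $L^2$. It needs no higher-moment Lyapunov functionals, no uniform raw moment bounds, no estimates of rare excursions, and no decay estimate for the interacting system.

The coupling error is driven by a single residual, in which the interacting particles appear only through their bounded weights. One energy identity for the damped oscillator bounds the error by this residual, and the Efron--Stein variance inequality bounds the residual. The resulting statement is stronger than the original. A finite second initial moment replaces the eighth, mass and friction are restricted only through one noise inequality, and the supremum over time is taken inside the expectation. The noise inequality is sharp for constant objectives. The method also recovers the accompanying stability estimate with remainder $O(J^{-q})$.
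\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Global Optimization and Second-Order CBO}

Suppose that we wish to find
\[
  x_\ast\in\arg\min_{x\in\R^d}f(x)
\]
for a non-convex function $f$, using only its values. Consensus-Based Optimization \cite{PTTM,CCTT,FKR} does this with a swarm of $J$ particles. Each particle is pulled toward the weighted mean
\[
  \Ma(\mu):=\frac{\int x\,e^{-\alpha f(x)}\,\mu(\dd x)}{\int e^{-\alpha f(x)}\,\mu(\dd x)}
\]
of the empirical measure, and is perturbed by noise proportional to its displacement from that point. In the second-order model, obtained by Grassi and Pareschi \cite{GP} from Particle Swarm Optimization \cite{KE}, the particles have inertia and both effects enter as forces.

Convergence toward a minimizer is usually proved for the mean-field limit $J\to\infty$ and for large times. To transfer it to a finite swarm, one wants a mean-field error bound that does not deteriorate with time. Gerber, Hoffmann, Kim and Vaes \cite{GHKV} proved such a bound for first-order CBO, and Ha, Hoffmann and Kim \cite{HHK} proved it for the second-order model. This paper gives a simpler proof of the latter result.

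\subsection{Why High Moments and Bad Sets Can Be Avoided}

The arguments of \cite{GHKV,HHK} compare two weighted means through an estimate of the form
\[
  |\Delta_\alpha(\mu)-\Delta_\alpha(\nu)|^2\le C\,(\Var\mu+\Var\nu)\,\mathcal W_2^2(\mu,\nu),
\]
where $\Delta_\alpha$ is the difference between the ordinary and the weighted mean. For empirical measures, the two factors on the right are random and dependent. They are separated by showing that both variances decay exponentially outside an event of small probability. This step requires concentration inequalities for both systems, decay of centered moments of order at least eight, and uniform bounds on raw moments. These estimates make up most of \cite{HHK}.

Two observations remove this step.

\emph{Only the mean-field spread matters.} We compare the weighted means by first changing the positions and then changing the weights. The first change is linear in the coupling error, and the damping absorbs it. The second produces an average of products $u^j|\ol\xi^j|$. Here the $\ol\xi^j$ are the independent displacements of the mean-field particles from their consensus point, and $u^j$ is a difference of two weights.

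\emph{The weights are bounded.} The $u^j$ depend on the whole swarm, but they lie in $[0,1]$. Lemma~\ref{lem:decoupling} shows that this suffices to separate them from the $\ol\xi^j$ in $L^2$, at a cost of order $J^{-1/2}$, whatever the dependence is.

\subsection{Literature Context}

\paragraph{Mean-field limits for CBO.}
Finite-time rates for the first-order model were proved in \cite{FKR,GHV}, and for several variants in \cite{Haug}. Finite-time results for inertial models appear in \cite{Huang,HQR,BHK}. Uniform-in-time bounds are known for rescaled or truncated first-order dynamics \cite{HK,BEZ}, for the unmodified first-order dynamics \cite{GHKV}, and for a minimax algorithm \cite{BDEZ}. For the second-order model, the only uniform-in-time proof we know is that of \cite{HHK}. Its revised version \cite{HHK2} keeps the same moment and concentration estimates. It also adds a theorem on improved decay rates, which we do not discuss.

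\paragraph{Ideas taken from earlier work.}
We use synchronous coupling \cite{Sznitman} and, as in Malrieu's work \cite{Malrieu}, remove the center of mass. The plan of turning consensus formation into an integrable Gr\"onwall coefficient is that of \cite{GHKV,HHK}. Lemma~\ref{lem:reweight} slightly sharpens the quadratic case of an estimate used there. A stability bound for $\Ma$ that needs moment control of only one of the two measures was used on finite time intervals by Gerber, Hoffmann and Vaes \cite{GHV}, together with a bad event and higher moments. Centering the weighted sum at the true weighted mean is standard in importance sampling \cite{APSS}.

Our energy is an exponentially weighted form of the classical Lyapunov function for mean-square stability of a noisy oscillator; see \cite[Chapter~6]{Khasminskii}. Quadratic forms adapted to the linear dynamics also appear in \cite{HHK2,BHK}, and the variable $mV+\gamma X$ is familiar from the small-mass limit. The variance inequality is that of Efron and Stein \cite{ES}, in Steele's form \cite{Steele}. What we believe to be new is the reduction to a single residual and the use of Lemma~\ref{lem:decoupling} to estimate it.

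\subsection{Our Contributions}

\begin{enumerate}
\item We prove \emph{uniform-in-time propagation of chaos} in the pathwise form
\[
  \E\sup_{t\ge0}\Bigl(|X^j_t-\ol X^j_t|^2+|V^j_t-\ol V^j_t|^2\Bigr)\le\frac CJ,
\]
for every initial law with a finite second moment and under the single parameter condition \eqref{eq:noise}. This contains \cite[Theorem~3.1]{HHK} and \cite[Theorem~2.1]{HHK2}. No result from the CBO literature is used in the proof.
\item As a complement, we deduce the \emph{almost uniform-in-time stability estimate} of \cite{HHK,HHK2}. The remainder $O(J^{-q})$, $q\ge1$, needs $4q$ moments of one initial law instead of $8q$ moments of both.
\end{enumerate}

\paragraph{Future directions.}
As in \cite{HHK}, the objective must be bounded and the constants grow quickly with $\alpha$. We do not know the optimal noise threshold for a non-constant objective.

\paragraph{Plan of the paper.}
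Section~\ref{sec:setting} introduces the model, the residual and the energy identity. The theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}, using four short estimates established in Section~\ref{sec:aux}. Appendix~\ref{app:wp} recalls why the equations are well posed. Appendix~\ref{app:tail} contains a moment bound needed only for the stability theorem, and Appendix~\ref{app:sharp} proves sharpness of the noise condition.

\section{Mathematical Setting}\label{sec:setting}

Fix $m,\gamma,\alpha>0$ and $\sigma\ge0$, and let $S(x)=|x|I_d$ or $S(x)=\diag(x)$. Let $W=(W^1,\dots,W^J)$ consist of independent Brownian motions in $\R^d$, independent of all initial data. For $j\in[J]:=\{1,\dots,J\}$, the particles solve
\begin{equation}\label{eq:particles}
  \dd X^j_t=V^j_t\,\dd t,\qquad
  m\,\dd V^j_t=-(\gamma V^j_t+\xi^j_t)\,\dd t+\sigma S(\xi^j_t)\,\dd W^j_t,\qquad
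  \xi^j_t:=X^j_t-M_t,
\end{equation}
where $M_t:=\Ma(\mu_{X^J_t})$ and $\mu_{X^J_t}:=\frac1J\sum_j\delta_{X^j_t}$. The mean-field particles solve
\begin{equation}\label{eq:mf}
  \dd\ol X^j_t=\ol V^j_t\,\dd t,\qquad
  m\,\dd\ol V^j_t=-(\gamma\ol V^j_t+\ol\xi^j_t)\,\dd t+\sigma S(\ol\xi^j_t)\,\dd W^j_t,\qquad
  \ol\xi^j_t:=\ol X^j_t-\ol M_t,
\end{equation}
where $\ol M_t:=\Ma(\Law\ol X^1_t)$ and the initial data are i.i.d. For square-integrable initial data, both systems have unique strong solutions whose suprema over bounded time intervals are square integrable (Appendix~\ref{app:wp}). Hence all finite-time $L^2$ norms below are finite. The mean-field particles are i.i.d.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\mathcal P_p$ for the laws with finite $p$-th moment, and $\mathcal W_2$ for the Wasserstein distance. For a random family $z=(z^j)_{j\in[J]}$, possibly depending on time, set
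\[
  \av z:=\frac1J\sum_{j=1}^Jz^j,\qquad
  \norm z^2:=\E\av{|z|^2},\qquad
  \norm z_{\lambda,t}^2:=\int_0^te^{2\lambda s}\norm{z_s}^2\,\dd s.
\]
Products of families are taken index by index. A single random vector is regarded as a constant family, so that $\norm\cdot$ is its $L^2$ norm. With $\tau:=d$ for $S(x)=|x|I_d$ and $\tau:=1$ for $S(x)=\diag(x)$, we have
\[
  |S(x)|^2=\tau|x|^2,\qquad |S(x)-S(y)|^2\le\tau|x-y|^2.
\]
The coupling differences are $\delta X^j:=X^j-\ol X^j$, $\delta V^j:=V^j-\ol V^j$ and $\eta^j:=\xi^j-\ol\xi^j$. The error to be estimated is
\[
  \mathcal E_t:=\frac1J\sum_{j=1}^J\E\sup_{s\le t}\bigl(|\delta X^j_s|^2+|\delta V^j_s|^2\bigr).
\]

\subsection{Assumptions}

\begin{assumption}\label{ass:f}
The function $f$ is $L_f$-Lipschitz and takes values in a bounded interval $[\underline f,\ol f]$.
\end{assumption}

Put $K:=e^{\alpha(\ol f-\underline f)}$ and $w:=e^{-\alpha(f-\underline f)}$. Then $K^{-1}\le w\le1$, the function $w$ is $\alpha L_f$-Lipschitz, and it may replace $e^{-\alpha f}$ in the definition of $\Ma$.

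\begin{assumption}\label{ass:noise}
The parameters satisfy
\begin{equation}\label{eq:noise}
  K\tau\sigma^2<2\gamma.
\end{equation}
\end{assumption}

\begin{remark}[Comparison with the original hypotheses]\label{rem:compare}
The conditions of \cite[Assumption~3(i)]{HHK} and \cite[Assumption~2(i)]{HHK2}, where $K$ is called $C_{\rm lem}$, are
\[
  \gamma^2>\frac{3m}2,\qquad \sigma^2\gamma<\frac m{2\tau(1+K)}.
\]
They give $K\tau\sigma^2<m/(2\gamma)<\gamma/3$, and hence \eqref{eq:noise}. Theorem~\ref{thm:poc} needs none of the further parameter conditions imposed there.
\end{remark}

\subsection{The Residual}\label{sec:residual}

Let $\pi^j:=w(X^j)/\av{w(X)}$, so that $0\le\pi^j\le K$, $\av\pi=1$ and $M=\av{\pi X}$. We define the \emph{residual}
\[
  R:=\av{\pi\ol\xi}=\av{\pi\ol X}-\ol M.
\]
Then $M-\ol M=\av{\pi\,\delta X}+R$, and therefore
\begin{equation}\label{eq:eta}
  \eta^j=\delta X^j-\av{\pi\,\delta X}-R.
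\end{equation}
Using $\av{w(X)}\ge K^{-1}$, and then adding and subtracting $w(\ol X^j)$, we also get
\begin{equation}\label{eq:R}
  |R|\le K\bigl|\av{w(\ol X)\ol\xi}\bigr|+K\av{u|\ol\xi|},\qquad
  u^j:=|w(X^j)-w(\ol X^j)|\le\min\{1,\alpha L_f|\delta X^j|\}.
\end{equation}

\subsection{Centered Variables and the Lyapunov Functional}

After centering, every system we meet is a family of damped oscillators,
\begin{equation}\label{eq:osc}
  \dd Y^j=U^j\,\dd t,\qquad m\,\dd U^j=-(\gamma U^j+Y^j)\,\dd t+\Sigma^j\,\dd W.
\end{equation}
Indeed, suppose that
\begin{equation}\label{eq:common}
  \dd x^j=v^j\,\dd t,\qquad m\,\dd v^j=-(\gamma v^j+x^j-b)\,\dd t+\Gamma^j\,\dd W^j,
\end{equation}
where the process $b$ does not depend on $j$. Then $Y^j:=x^j-\av x$ and $U^j:=v^j-\av v$ solve \eqref{eq:osc} with $\Sigma^j\dd W=\Gamma^j\dd W^j-\frac1J\sum_i\Gamma^i\dd W^i$. For this choice,
\begin{equation}\label{eq:Sigma}
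  |\Sigma^j|^2=\Bigl(1-\frac2J\Bigr)|\Gamma^j|^2+\frac1J\av{|\Gamma|^2},\qquad
  \av{|\Sigma|^2}=\Bigl(1-\frac1J\Bigr)\av{|\Gamma|^2}.
\end{equation}

For $\lambda\ge0$, define
\[
  k_\lambda:=1-\gamma\lambda+m\lambda^2,\qquad
  c_\lambda:=2k_\lambda(\gamma-2m\lambda),\qquad
  H_\lambda(y,v):=|mv+(\gamma-m\lambda)y|^2+mk_\lambda|y|^2.
\]
The form $H_\lambda$ is positive definite when $k_\lambda>0$. We call $\lambda>0$ \emph{admissible} if $k_\lambda>0$ and $c_\lambda>K\tau\sigma^2$. Since $k_0=1$ and $c_0=2\gamma$, Assumption~\ref{ass:noise} makes every sufficiently small $\lambda>0$ admissible.

\begin{lemma}[Energy identity]\label{lem:energy}
Let $(Y,U)$ solve \eqref{eq:osc}. Assume that $\E\sup_{s\le t}(|Y^j_s|^2+|U^j_s|^2)$ and $\norm\Sigma_{0,t}$ are finite for all $j$ and $t$. Set $h^j:=H_\lambda(Y^j,U^j)$ and $P^j:=mU^j+(\gamma-m\lambda)Y^j$. Then
\begin{equation}\label{eq:ito}
  \dd h^j=\bigl(-2\lambda h^j-c_\lambda|Y^j|^2+|\Sigma^j|^2\bigr)\dd t+2P^j\cdot\Sigma^j\,\dd W,
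\end{equation}
and consequently
\begin{equation}\label{eq:energy}
  e^{2\lambda t}\,\E\av{h_t}+c_\lambda\norm Y_{\lambda,t}^2=\E\av{h_0}+\norm\Sigma_{\lambda,t}^2.
\end{equation}
\end{lemma}

\begin{proof}
Omit the index $j$. In the variables $(Y,P)$, equation \eqref{eq:osc} reads
\[
  m\,\dd Y=\bigl(P-(\gamma-m\lambda)Y\bigr)\dd t,\qquad
  \dd P=-(\lambda P+k_\lambda Y)\,\dd t+\Sigma\,\dd W.
\]
In It\^o's formula for $h=|P|^2+mk_\lambda|Y|^2$, the terms $\pm2k_\lambda P\cdot Y$ cancel. The remaining drift is
\[
  -2\lambda|P|^2-2k_\lambda(\gamma-m\lambda)|Y|^2+|\Sigma|^2=-2\lambda h-c_\lambda|Y|^2+|\Sigma|^2,
\]
which proves \eqref{eq:ito}. The stochastic integral is a martingale, because $\sup_{s\le t}|P_s|\,(\int_0^t|\Sigma_s|^2\dd s)^{1/2}$ is integrable. To obtain \eqref{eq:energy}, integrate $\dd(e^{2\lambda t}h)$, take expectations and average over $j$.
\end{proof}

\subsection{Proof Strategy}

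For an admissible $\lambda$ and equal initial data, we show that
\[
  \mathcal E_t\lesssim\norm R_{\lambda,t}^2,\qquad
  \norm{R_t}^2\lesssim\norm{\ol\xi_t}^2\,(\mathcal E_t+J^{-1}),\qquad
  \norm{\ol\xi}_{\lambda,\infty}<\infty.
\]
The first and third bounds come from \eqref{eq:energy}. The second comes from \eqref{eq:R} and is a statement about i.i.d.\ variables at a fixed time. Gr\"onwall's inequality then gives the theorem.

\section{Main Results}\label{sec:results}

\subsection{Uniform-in-Time Propagation of Chaos}

\begin{theorem}[Uniform-in-time propagation of chaos]\label{thm:poc}
Let Assumptions~\ref{ass:f} and~\ref{ass:noise} hold. Start \eqref{eq:particles} and \eqref{eq:mf} from the same i.i.d.\ data with law $\ol\rho_0\in\mathcal P_2(\R^{2d})$. There is a finite constant $C_{\rm MFL}$, depending only on $m$, $\gamma$, $\tau\sigma^2$, $K$, $\alpha L_f$ and the variance of $\ol\rho_0$, such that for all $J\ge1$ and $j\in[J]$,
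\begin{equation}\label{eq:poc}
  \E\sup_{t\ge0}\Bigl(|X^j_t-\ol X^j_t|^2+|V^j_t-\ol V^j_t|^2\Bigr)\le\frac{C_{\rm MFL}}J.
\end{equation}
In particular,
\[
  \sup_{t\ge0}\E\Bigl[|X^j_t-\ol X^j_t|^2+|V^j_t-\ol V^j_t|^2\Bigr]\le\frac{C_{\rm MFL}}J,
  \qquad
  \sup_{t\ge0}\E\,\mathcal W_2^2\bigl(\mu_{X^J_t},\mu_{\ol X^J_t}\bigr)\le\frac{C_{\rm MFL}}J.
\]
\end{theorem}

By Remark~\ref{rem:compare}, this applies whenever the hypotheses of \cite[Theorem~3.1]{HHK} or \cite[Theorem~2.1]{HHK2} hold. The last two bounds are the conclusions of those theorems.

\subsection{Almost Uniform-in-Time Stability}

\begin{theorem}[Almost uniform-in-time stability]\label{thm:stab}
Let Assumption~\ref{ass:f} hold, let $q\ge1$, and suppose that
\begin{equation}\label{eq:noise-q}
  (4q-1)K\tau\sigma^2<\gamma.
\end{equation}
Let $(X,V)$ and $(\tilde X,\tilde V)$ solve \eqref{eq:particles} with the same Brownian motions. Assume that $(X_0,V_0)$ is square integrable and that the $(\tilde X^j_0,\tilde V^j_0)$ are i.i.d.\ with law $\tilde\rho_0\in\mathcal P_{4q}(\R^{2d})$. Then, with $C_{\rm Stab}$ independent of $J$,
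\[
  \frac1J\sum_{j=1}^J\E\sup_{t\ge0}\Bigl(|X^j_t-\tilde X^j_t|^2+|V^j_t-\tilde V^j_t|^2\Bigr)
  \le C_{\rm Stab}\Bigl(\norm{X_0-\tilde X_0}^2+\norm{V_0-\tilde V_0}^2+J^{-q}\Bigr).
\]
\end{theorem}

\begin{remark}
For the remainder $J^{-q}$ with $q\ge1$, the hypotheses of \cite[Theorem~3.2]{HHK} and \cite[Theorem~2.2]{HHK2} imply $\gamma^2>m(8q-2)$. With Remark~\ref{rem:compare}, this gives $K\tau\sigma^2<m/(2\gamma)<\gamma/(16q-4)$, so \eqref{eq:noise-q} holds. For $1/2<q<1$, the hypotheses of \cite{HHK} are those for $q=1$, and its conclusion follows from that case.
\end{remark}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:poc}}

\begin{proof}
Fix an admissible $\lambda$.

\proofstep{Step 1: The residual at a fixed time.}
We estimate the two terms in \eqref{eq:R}. The vectors $w(\ol X^j_t)\ol\xi^j_t$ are i.i.d., and they have mean zero by the definition of $\ol M_t$. Since $w\le1$,
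\[
  \norm{\av{w(\ol X_t)\ol\xi_t}}\le J^{-1/2}\norm{\ol\xi_t}.
\]
For the second term, Lemma~\ref{lem:decoupling} with $a^j=|\ol\xi^j_t|$ gives
\[
  \norm{\av{u_t|\ol\xi_t|}}\le\sqrt2\,\norm{\ol\xi_t}\bigl(\alpha L_f\norm{\delta X_t}+J^{-1/2}\bigr).
\]
Add these bounds and apply the Cauchy--Schwarz inequality. As $2+(1+\sqrt2)^2\le8$, we obtain
\begin{equation}\label{eq:Rbound}
  \norm{R_t}^2\le8K^2\norm{\ol\xi_t}^2\bigl(\alpha^2L_f^2\,\mathcal E_t+J^{-1}\bigr).
\end{equation}

\proofstep{Step 2: Gr\"onwall closure.}
Since $\mathcal E_0=0$, Proposition~\ref{prop:coupling} and \eqref{eq:Rbound} yield
\[
  \mathcal E_t\le\int_0^t\beta(s)\bigl(\alpha^2L_f^2\,\mathcal E_s+J^{-1}\bigr)\dd s,
  \qquad \beta(s):=8K^2C_0\,e^{2\lambda s}\norm{\ol\xi_s}^2.
\]
By Proposition~\ref{prop:decay}, $\int_0^\infty\beta\le D:=8K^2C_0I$. Gr\"onwall's inequality gives
\[
  \mathcal E_t\le\frac{D\exp(\alpha^2L_f^2D)}J\qquad\text{for all }t\ge0.
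\]
The coupled particles are exchangeable, so the $J$ summands defining $\mathcal E_t$ are equal. Letting $t\to\infty$ proves \eqref{eq:poc} by monotone convergence. The Wasserstein bound follows from $\mathcal W_2^2(\mu_{X^J_t},\mu_{\ol X^J_t})\le\av{|\delta X_t|^2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}

\begin{proof}
Write $(\ol X,\ol V):=(\tilde X,\tilde V)$. This family solves \eqref{eq:mf} with $\ol M_t$ redefined as $\Ma(\mu_{\tilde X^J_t})$. Neither Section~\ref{sec:residual} nor Proposition~\ref{prop:coupling} uses the specific form of $\ol M_t$, so both still apply. Now $\av{w(\ol X)\ol\xi}=0$, and only the second term of \eqref{eq:R} remains.

Take $\nu$ and $B$ from Lemma~\ref{lem:tail}, applied to $(\tilde X,\tilde V)$. The Cauchy--Schwarz inequality and the two bounds on $u^j$ in \eqref{eq:R} give
\[
  |R_t|^2\le K^2\av{u_t^2}\av{|\ol\xi_t|^2}
  \le K^2e^{-\nu t}\Bigl(B\alpha^2L_f^2\av{|\delta X_t|^2}+\bigl(e^{\nu t}\av{|\ol\xi_t|^2}-B\bigr)_+\Bigr).
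\]
Hence $\norm{R_t}^2\le Ce^{-\nu t}(\mathcal E_t+J^{-q})$. Since \eqref{eq:noise-q} implies \eqref{eq:noise}, there is an admissible $\lambda<\nu/2$. Proposition~\ref{prop:coupling} then gives
\[
  \mathcal E_t\le C_0\mathcal E_0+C_0C\int_0^te^{-(\nu-2\lambda)s}(\mathcal E_s+J^{-q})\,\dd s.
\]
Apply Gr\"onwall's inequality and let $t\to\infty$.
\end{proof}

\section{Auxiliary Results}\label{sec:aux}

\subsection{Two Inequalities for Weighted Averages}

\begin{lemma}[Reweighting]\label{lem:reweight}
Let $\mathbf A$ denote integration against a probability measure. Let $z$ be square integrable, and let $0\le\pi\le K$ with $\mathbf A\pi=1$. Then, with $y:=z-\mathbf Az$,
\[
  |\mathbf A(\pi z)-\mathbf Az|^2\le(K-1)\,\mathbf A|y|^2,\qquad
  \mathbf A|z-\mathbf A(\pi z)|^2\le K\,\mathbf A|y|^2.
\]
\end{lemma}

\begin{proof}
We have $\mathbf A(\pi z)-\mathbf Az=\mathbf A((\pi-1)y)$ and $\mathbf A(\pi-1)^2=\mathbf A\pi^2-1\le K-1$. The Cauchy--Schwarz inequality gives the first bound. The second follows from $\mathbf A|z-\mathbf A(\pi z)|^2=\mathbf A|y|^2+|\mathbf A(\pi z)-\mathbf Az|^2$.
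\end{proof}

The next lemma takes the place of the decomposition into good and bad events.

\begin{lemma}[Decoupling of bounded multipliers]\label{lem:decoupling}
Let $a^1,\dots,a^J\ge0$ be i.i.d.\ and square integrable. Let $u^1,\dots,u^J$ be any random variables with values in $[0,1]$, possibly dependent on $a$ and on each other. Then
\[
  \norm{\av{au}}\le\sqrt2\,\norm a\,\bigl(\norm u+J^{-1/2}\bigr).
\]
\end{lemma}

We use the Efron--Stein inequality \cite{ES,Steele} in the following form. Let $Z$ be a square-integrable function of independent variables $a^1,\dots,a^J$, and let $Z_j'$ be its value when $a^j$ is replaced by an independent copy $\hat a^j$. Then
\begin{equation}\label{eq:ES}
  \Var Z\le\frac12\sum_{j=1}^J\E(Z-Z_j')^2.
\end{equation}
To recall why, let $\E_j$ integrate out $a^j$ alone. Then $Z-\E Z$ is the sum of the orthogonal increments $\E[Z-\E_jZ\mid a^1,\dots,a^j]$. By Jensen's inequality, the $j$-th has second moment at most $\E(Z-\E_jZ)^2=\frac12\E(Z-Z_j')^2$.

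\begin{proof}[Proof of Lemma~\ref{lem:decoupling}]
By scaling, we may assume that $\norm a=1$. Define
\[
  Z:=\max_{v\in[0,1]^J}\Bigl(\av{av}-\sqrt2\,\av{v^2}^{1/2}\Bigr).
\]
This is a function of $a$ alone, and $0\le Z\le\av a$. Since $0\le v^j\le1$, we have $|Z-Z_j'|\le|a^j-\hat a^j|/J$. Thus \eqref{eq:ES} gives
\[
  \Var Z\le\frac{\Var a^1}J\le\frac1J.
\]
By the Cauchy--Schwarz inequality, $Z=0$ whenever $\av{a^2}\le2$. So $\mathbf P(Z>0)\le\frac12$ by Markov's inequality, and
\[
  (\E Z)^2\le\mathbf P(Z>0)\,\E Z^2\le\tfrac12\,\E Z^2.
\]
It follows that $\E Z^2\le2\Var Z\le2/J$. Finally, the definition of $Z$ gives $0\le\av{au}\le\sqrt2\av{u^2}^{1/2}+Z$ for every outcome. Taking $L^2$ norms completes the proof.
\end{proof}

\subsection{Decay of the Mean-Field Spread}

\begin{proposition}\label{prop:decay}
Let $\lambda$ be admissible, and let $(\ol X,\ol V)$ be the mean-field system with initial law in $\mathcal P_2(\R^{2d})$. Set $\ol h:=\E H_\lambda(\ol X^1_0-\E\ol X^1_0,\ol V^1_0-\E\ol V^1_0)$. Then
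\[
  \int_0^\infty e^{2\lambda s}\norm{\ol\xi_s}^2\,\dd s\le I:=\frac{K\ol h}{c_\lambda-K\tau\sigma^2}.
\]
\end{proposition}

\begin{proof}
Subtract from \eqref{eq:mf} its expectation. Since $\ol M_t$ is deterministic, $Y^j:=\ol X^j-\E\ol X^j$ and $U^j:=\ol V^j-\E\ol V^j$ solve \eqref{eq:osc} with $|\Sigma^j|^2=\tau\sigma^2|\ol\xi^j|^2$. Lemma~\ref{lem:reweight}, with $\mathbf A=\E$ and weight $w(\ol X^j_s)/\E w(\ol X^j_s)$, gives $\norm{\ol\xi_s}^2\le K\norm{Y_s}^2$. By \eqref{eq:energy},
\[
  c_\lambda\norm{\ol\xi}_{\lambda,t}^2\le Kc_\lambda\norm Y_{\lambda,t}^2\le K\ol h+K\tau\sigma^2\norm{\ol\xi}_{\lambda,t}^2.
\]
Move the last term to the left and let $t\to\infty$.
\end{proof}

\subsection{Control of the Coupling Error by the Residual}

\begin{proposition}\label{prop:coupling}
Let $\lambda$ be admissible. Let $(X,V)$ solve \eqref{eq:particles}, and let $(\ol X,\ol V)$ be either the mean-field system or a second particle system, driven by the same Brownian motions. Assume that the initial data are square integrable. There is a constant $C_0=C_0(m,\gamma,\tau\sigma^2,K,\lambda)$ such that
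\[
  \mathcal E_t\le C_0\bigl(\mathcal E_0+\norm R_{\lambda,t}^2\bigr)\qquad\text{for all }t\ge0.
\]
\end{proposition}

\begin{proof}
Put $\Gamma^j:=\sigma(S(\xi^j)-S(\ol\xi^j))$, so that $|\Gamma^j|^2\le\tau\sigma^2|\eta^j|^2$. The differences satisfy
\begin{equation}\label{eq:diff}
  \dd\,\delta X^j=\delta V^j\,\dd t,\qquad
  m\,\dd\,\delta V^j=-(\gamma\,\delta V^j+\eta^j)\,\dd t+\Gamma^j\,\dd W^j.
\end{equation}

\proofstep{Step 1: The residual controls the force difference.}
Since $\eta^j=\delta X^j-(M-\ol M)$, system \eqref{eq:diff} has the form \eqref{eq:common}. Let $Y^j:=\delta X^j-\av{\delta X}$ and $U^j:=\delta V^j-\av{\delta V}$. By \eqref{eq:energy} and \eqref{eq:Sigma},
\[
  c_\lambda\norm Y_{\lambda,t}^2\le C_H\mathcal E_0+\tau\sigma^2\norm\eta_{\lambda,t}^2,
\]
where $C_H$ is the largest eigenvalue of $H_\lambda$. Apply Lemma~\ref{lem:reweight} to \eqref{eq:eta} for each outcome, with $\mathbf A=\av\cdot$ and $z=\delta X$. Writing $\theta:=(K\tau\sigma^2/c_\lambda)^{1/2}<1$, we get
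\[
  \norm\eta_{\lambda,t}\le\sqrt K\,\norm Y_{\lambda,t}+\norm R_{\lambda,t}
  \le\sqrt{KC_H\mathcal E_0/c_\lambda}+\theta\norm\eta_{\lambda,t}+\norm R_{\lambda,t}.
\]
Therefore
\begin{equation}\label{eq:etaR}
  (1-\theta)\norm\eta_{\lambda,t}\le\sqrt{KC_H\mathcal E_0/c_\lambda}+\norm R_{\lambda,t}.
\end{equation}

\proofstep{Step 2: The force difference controls the error.}
Let $F^j:=m\,\delta V^j+\gamma\,\delta X^j$ and $N^j_t:=\sup_{s\le t}|F^j_s|$. By \eqref{eq:diff}, $\dd F^j=-\eta^j\dd t+\Gamma^j\dd W^j$. The inequalities of Minkowski, Doob and Cauchy--Schwarz give
\begin{equation}\label{eq:N}
  \norm{N_t}\le\norm{F_0}+\int_0^t\norm{\eta_s}\,\dd s+2\norm\Gamma_{0,t}
  \le(m+\gamma)\sqrt{\mathcal E_0}+\Bigl(\frac1{\sqrt{2\lambda}}+2\sigma\sqrt\tau\Bigr)\norm\eta_{\lambda,t}.
\end{equation}
The definition of $F^j$ is a linear differential equation for $\delta X^j$, with solution
\[
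  \delta X^j_s=e^{-\gamma s/m}\,\delta X^j_0+\frac1m\int_0^se^{-\gamma(s-r)/m}F^j_r\,\dd r.
\]
Hence, for $s\le t$,
\[
  |\delta X^j_s|\le|\delta X^j_0|+\gamma^{-1}N^j_t,\qquad
  m|\delta V^j_s|=|F^j_s-\gamma\,\delta X^j_s|\le\gamma|\delta X^j_0|+2N^j_t.
\]
Thus $\mathcal E_t\le C(m,\gamma)(\mathcal E_0+\norm{N_t}^2)$. Inserting \eqref{eq:N} and \eqref{eq:etaR} proves the claim.
\end{proof}

\appendix

\section{Well-Posedness}\label{app:wp}

The following argument is standard; compare \cite{CCTT,Huang}. We include it to confirm that second moments suffice. The coefficients of \eqref{eq:particles} are locally Lipschitz, and they grow linearly because $|M|\le\max_j|X^j|$. The usual existence and uniqueness theorem therefore applies.

For \eqref{eq:mf}, write $\Ma(X)$ for $\Ma(\Law X)$. For square-integrable $X$ and $X'$, we have $|\Ma(X)|^2\le K\norm X^2$ and
\[
  \Ma(X)-\Ma(X')=\frac{\E\bigl[w(X)(X-X')+(w(X)-w(X'))(X'-\Ma(X'))\bigr]}{\E w(X)}.
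\]
So $\Ma$ is Lipschitz on bounded subsets of $L^2$. Given $b\in C([0,T];\R^d)$, let $X^b$ be the position in the globally Lipschitz equation obtained from \eqref{eq:mf} by replacing $\ol M$ with $b$. Set $\Phi(b)_t:=\Ma(X^b_t)$, which is continuous in $t$. The standard $L^2$ estimates give, for some $C=C(T)$,
\[
  |\Phi(b)_t|^2\le C\Bigl(1+\int_0^t|b_s|^2\dd s\Bigr),\qquad
  \norm{X^b_t-X^{b'}_t}^2\le C\int_0^t|b_s-b'_s|^2\dd s.
\]
Thus $\Phi$ preserves the closed set $\{b:|b_t|^2\le Ce^{Ct}\text{ for all }t\le T\}$. On every bounded set it satisfies $|\Phi(b)_t-\Phi(b')_t|^2\le C'\int_0^t|b_s-b'_s|^2\dd s$. Some iterate of $\Phi$ is therefore a contraction on the invariant set, which gives existence. Gr\"onwall's inequality gives uniqueness.

\section{The Moment Bound Used for Stability}\label{app:tail}

This appendix plays no part in the proof of Theorem~\ref{thm:poc}. Splitting the empirical energy into its initial value and a martingale follows \cite{GHKV,HHK}.

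We use two classical bounds, valid for $q\ge1$. The Burkholder--Davis--Gundy inequality gives $\E|L_t|^{2q}\le C_q\E([L]_t^q)$ for a continuous local martingale $L$ with $L_0=0$ and quadratic variation $[L]$. The Marcinkiewicz--Zygmund inequality gives $\E|\av\zeta|^{2q}\le C_qJ^{-q}\E|\zeta^1|^{2q}$ for i.i.d.\ centered real variables $\zeta^j$.

\begin{lemma}\label{lem:tail}
Let Assumption~\ref{ass:f} and \eqref{eq:noise-q} hold with $q\ge1$. Let $(X,V)$ solve \eqref{eq:particles} from i.i.d.\ data with law in $\mathcal P_{4q}(\R^{2d})$. There are $\nu,B,C>0$, independent of $J$ and $t$, such that
\[
  \E\bigl(e^{\nu t}\av{|\xi_t|^2}-B\bigr)_+\le CJ^{-q}\qquad\text{for all }t\ge0.
\]
\end{lemma}

\begin{proof}
Put $n:=2q$. By \eqref{eq:noise-q}, we can choose $\nu>0$ with $k_\nu>0$ and $c_\nu\ge2(2n-1)K\tau\sigma^2$. System \eqref{eq:particles} has the form \eqref{eq:common} with $\Gamma^j=\sigma S(\xi^j)$. Let $Y^j,U^j$ be its centered variables, and define $h^j,P^j$ as in Lemma~\ref{lem:energy} with $\lambda=\nu$.

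\proofstep{Step 1: Moments of one particle.}
Set
\[
  G^j:=h^j+\av h,\qquad Q^j:=|Y^j|^2+\av{|Y|^2},\qquad T^j:=|\Sigma^j|^2+\av{|\Sigma|^2}.
\]
By Lemma~\ref{lem:reweight} and the Cauchy--Schwarz inequality,
\[
  \av{|\xi|^2}\le K\av{|Y|^2},\qquad
  |\xi^j|\le|Y^j|+\sqrt{K-1}\,\av{|Y|^2}^{1/2}\le\sqrt{KQ^j}.
\]
Together with \eqref{eq:Sigma}, this gives $T^j\le\tau\sigma^2(|\xi^j|^2+\av{|\xi|^2})\le2K\tau\sigma^2Q^j$.

By \eqref{eq:ito}, the drift of $G^j$ is $-2\nu G^j-c_\nu Q^j+T^j$. Its quadratic variation has density at most
\[
  4\bigl(|P^j||\Sigma^j|+\av{|P||\Sigma|}\bigr)^2\le4G^jT^j.
\]
The drift of $(G^j)^n$ is therefore at most
\[
  n(G^j)^{n-1}\bigl(-2\nu G^j-c_\nu Q^j+(2n-1)T^j\bigr)\le-2n\nu(G^j)^n.
\]
Localization and Fatou's lemma yield
\begin{equation}\label{eq:G}
  \E(G^j_t)^n\le e^{-2n\nu t}\,\E(G^j_0)^n\le Ce^{-2n\nu t}.
\end{equation}
The last constant is independent of $J$ by Jensen's inequality and the moment assumption.

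\proofstep{Step 2: Fluctuations of the average.}
We have $\av{|\Sigma|^2}\le K\tau\sigma^2\av{|Y|^2}\le c_\nu\av{|Y|^2}$ and $\av P=0$. Averaging \eqref{eq:ito} thus gives
\[
  e^{\nu t}\av{h_t}\le\av{h_0}+L_t,\qquad
  L_t:=\frac2J\sum_{j=1}^J\int_0^te^{\nu s}P^j_s\cdot\Gamma^j_s\,\dd W^j_s.
\]
Both $|P^j|^2$ and $|\Gamma^j|^2$ are at most $CG^j$, so $[L]_t\le CJ^{-1}\int_0^te^{2\nu s}\av{G_s^2}\,\dd s$. By Minkowski's inequality and \eqref{eq:G}, the $L^q$ norm of $[L]_t$ is at most $CJ^{-1}\int_0^\infty e^{-2\nu s}\dd s$. Hence $\E|L_t|^{2q}\le CJ^{-q}$.

Centering cannot increase the average of a nonnegative quadratic form, so $\av{h_0}\le A:=\av{H_\nu(X_0,V_0)}$. The variable $A$ is an average of i.i.d.\ variables in $L^{2q}$, so $\E|A-\E A|^{2q}\le CJ^{-q}$. Since $(x-1)_+\le|x|^{2q}$,
\[
  \E\bigl(e^{\nu t}\av{h_t}-\E A-1\bigr)_+\le\E|A-\E A+L_t|^{2q}\le CJ^{-q}.
\]
As $\av{|\xi|^2}\le K\av h/(mk_\nu)$, the claim holds with $B:=K(\E A+1)/(mk_\nu)$.
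\end{proof}

\section{Sharpness of the Noise Condition}\label{app:sharp}

\begin{proposition}
Let $f$ be constant, so that $K=1$, and let $\tau\sigma^2=2\gamma$. Couple the two systems as in Theorem~\ref{thm:poc}, with $\ol\rho_0\in\mathcal P_2(\R^{2d})$ not a Dirac mass. Then
\[
  \inf_{J\ge2}\ \liminf_{t\to\infty}\ \E\bigl[|\delta X^1_t|^2+|\delta V^1_t|^2\bigr]>0.
\]
\end{proposition}

\begin{proof}
For the particles, $\xi^j=Y^j:=X^j-\av X$, so \eqref{eq:Sigma} gives $\norm\Sigma^2=2\gamma(1-1/J)\norm Y^2$. Choose $\lambda>0$, depending on $J$, with $k_\lambda>0$ and $c_\lambda\ge2\gamma(1-1/J)$. Then \eqref{eq:energy} shows that $(X^1_t-X^2_t,V^1_t-V^2_t)\to0$ in $L^2$.

For the mean-field system centered at its expectation, $\norm\Sigma^2=2\gamma\norm Y^2$. By \eqref{eq:energy} with $\lambda=0$, the quantity $\E H_0(Y^1_t,U^1_t)$ equals a constant $\ol h>0$ that does not depend on $t$ or $J$. Independence gives $\E H_0(\ol X^1_t-\ol X^2_t,\ol V^1_t-\ol V^2_t)=2\ol h$.

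Consequently $\E H_0(\delta X^1_t-\delta X^2_t,\delta V^1_t-\delta V^2_t)\to2\ol h$. By exchangeability, the left side is at most $4\,\E H_0(\delta X^1_t,\delta V^1_t)$, and the claim follows.
\end{proof}

\end{document}
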